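# Block Sign-Flip inference for spatial regression with a nonstationary Gaussian covariate

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study tests on the coefficient of a covariate in a spatial regression on a fixed domain. The covariate is a single realization of a Gaussian field of finite smoothness, with unknown and nonstationary covariance.

We first prove that flipping signs in a basis cannot solve this problem. For planar fields observed continuously, every basis whose sign-flip test is asymptotically exact for the stationary Matérn field of smoothness one over-rejects for some nonstationary version of that field. The obstruction is a Fredholm index.

We then flip whole spatial blocks, after removing a polynomial from each. If the covariance is smooth off the diagonal, and any confounded part of the covariate is sufficiently smooth, these flips are asymptotically symmetries in total variation. The test therefore controls Type-I error asymptotically, uniformly over nuisance fields, error distributions, sampling designs and test statistics.

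Finally, we show that this robustness need not cost power. Suppose that the nuisance field is an independent nonstationary Gaussian field, both covariances are elliptic pseudodifferential operators, the errors are Gaussian and the locations are locally equidistributed. If the covariate is less than $d/2$ orders smoother than the nuisance field, one block test, which is given neither covariance, attains the limiting power of the likelihood ratio test that knows both.

**Keywords:** Resampling tests, nonstationary random fields, infill asymptotics, adaptive inference, index theory.

## 1 Introduction

This work concerns inference on the linear term of a semiparametric spatial regression, when the covariate itself varies continuously in space. A smooth covariate is hard to separate from the nuisance field, and the bias of a regularized fit can invalidate Wald-type tests.

For Spatial Regression with Partial Differential Equation regularization [SR-PDE; see Sangalli, 2021], Ferraccioli et al. [2022, 2023] address this problem by flipping the signs of the score in the eigenbasis of the smoother, building on Hemerik et al. [2020]. Cavazzutti et al. [2024] increase the power of this test by holding the most biased components fixed. The guarantees for these tests require the bias to vanish asymptotically, and the last paper leaves open the effect of selecting the smoothing parameter. One would like a test that keeps its level whatever the bias is, and loses no power in doing so.

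When nothing is assumed about the nuisance field, validity must come from the randomness of the covariate, as in Candès et al. [2018]. In spatial problems, however, the law of the covariate is unknown and only one realization is available. Random shift tests rely on stationarity [Mrkvička et al., 2021; Wi et al., 2026]. Spectral and wavelet surrogates rely on a basis that decorrelates the field [Breakspear et al., 2004; Wagner and Dray, 2015]. Cluster methods assume that estimates from different regions are asymptotically unbiased and independent [Ibragimov and Müller, 2010; Canay et al., 2017]. On a fixed domain, the raw observations in different regions remain strongly dependent.

Concerning estimation on a fixed domain, Bolin and Wallin [2024] study generalized least squares with a known error covariance. Datta and Stein [2025] characterize when the coefficient is consistently estimable. They allow stronger confounding than we do, and they find the smoothness threshold that appears in our Theorem 3. Huang [2026] gives minimax rates under confounding in a spectral model with known spectra. Efficient regression with an unknown error spectrum goes back to Hannan [1963], for stationary time series. We know of no earlier test that is both valid for arbitrary nuisance fields and efficient under unknown nonstationary covariances.

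We prove three results.

- Theorem 1 shows that, for continuously observed planar fields, no choice of basis makes coordinatewise flips asymptotically exact under nonstationarity.
- Theorem 2 constructs a group of flips that is valid, with an error bound that does not depend on the nuisance field, the errors or the locations. It requires a Gaussian covariate of finite smoothness, a covariance that is smooth off the diagonal, and sufficiently smooth confounding.
- Theorem 3 shows that a test based on this group attains the oracle power in nonparametric classes of nonstationary Gaussian models.

Several ingredients are borrowed. Flipping clusters is due to Canay et al. [2017], and bounding excess Type-I error by total variation follows Berrett et al. [2020]. Polynomial approximation of a kernel on separated blocks is the principle of hierarchical matrices [Hackbusch, 1999]. Choosing weights by minimizing a sandwich variance appears in Young and Shah [2024]. That an index can prevent simultaneous diagonalization is known from Brown et al. [1977]; see also Hastings and Loring [2010].

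Section 2 recalls the model. Section 3 gives the impossibility result. Section 4 introduces the block test and studies its level and power. Section 5 discusses limitations. All proofs are in the Supporting Information.

## 2 Spatial regression and current sign-flip tests

Let $\Omega\subset\mathbb R^d$ be a bounded open set, scaled to have diameter at most one. At fixed locations $p_1,\dots,p_n\in\Omega$ we observe $x_i\in\mathbb R$ and

$$y_i=\beta x_i+e_i,\qquad e_i=f(p_i)+\epsilon_i. \tag{1}$$

We test $H_0:\beta=\beta_0$ against $\beta>\beta_0$ at level $\alpha\in(0,1/2)$. Set $r=y-\beta_0x$, so that $r=e$ under $H_0$. Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$. Sobolev spaces $H^t$ are on $\mathbb R^d$ unless otherwise indicated.

Let $\Lambda=\sum_jd_jv_jv_j^\top$ be the residualizing matrix of the SR-PDE smoother. The Eigen-Sign-Flip test compares $x^\top\Lambda r$ with

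$$\sum_j\pi_j\,c_j\,(v_j^\top x),\qquad c_j=d_j\,v_j^\top r, \tag{2}$$

where the $\pi_j$ are independent random signs. The components held fixed in the partial version add a constant to (2), and so drop out of the comparison. Both tests can thus be read as flips of the coordinates $v_j^\top x$ of the covariate. If $f$ is unrestricted, so are the weights $c_j$ of the components with $d_j\ne0$.

## 3 Effect of nonstationarity on Eigen-Sign-Flip inference

A simple example shows what can go wrong. Take $d_j=1$ and a basis whose squared entries are at most $4/n$, such as the cosine basis on a square grid. Let $x_i$ and $e_i$ be independent standard normal variables at $\theta n$ locations, and zero elsewhere. The observed statistic has variance $\theta n$. The sign-flip variance has mean at most $4\theta^2n$, which is far too small when $\theta$ is small.

One might hope that a better basis, localized in position, frequency and direction, would remove the problem. We now show that none does.

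Let $d=2$. Consider smooth fields $K(p)$ of positive definite $2\times2$ matrices, equal to $I$ outside a compact subset of $\Omega$. Let $X_K$ solve

$$L_KX_K=\text{white noise on }\mathbb R^2,\qquad L_K=1-\nabla\cdot K\nabla .$$

Thus $X_I$ is the Matérn field of smoothness one. Suppose the field is observed on all of $\Omega$. Its observable linear functionals form the closure $\mathcal H$ of $C_c^\infty(\Omega)$ in $H^{-2}$.

**Definition 1** (Coordinate scheme). A coordinate scheme is a linearly independent sequence of unit vectors $w_1,w_2,\dots$ with dense span in $\mathcal H$. For finitely supported weights $c\neq0$, its test is the level-$\alpha$ sign-flip test based on $\sum_j\pi_jc_j\langle X,w_j\rangle$.

A sequence of weights is *diffuse* if $\min\{j:c_j\ne0\}\to\infty$ and $\max_jc_j^2/\sum_jc_j^2\to0$. The scheme is *asymptotically exact* for $X$ if the rejection probability tends to $\alpha$ along every diffuse sequence.

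This definition allows any finite number of leading components to be held fixed. It covers eigenbases of elliptic operators and wavelet bases, and it does not require orthogonality.

**Theorem 1.** *Let $d=2$. There exist $\alpha'>\alpha$ and a finite set $\mathcal K$ of matrix fields, depending only on $\Omega$ and $\alpha$, with the following property. If a coordinate scheme is asymptotically exact for $X_I$, then, for some $K\in\mathcal K$ and some diffuse sequence of weights, its rejection probability under $X_K$ has lower limit at least $\alpha'$.*

The proof is in Section S1. A scheme that worked for all $K$ would nearly diagonalize a family of singular integral operators. From that family we build an operator of index $\pm2$, whereas diagonalization would force index zero.

## 4 Block Sign-Flip inference on the linear component

### 4.1 The test and its Type-I error

Fix integers $J\ge2$ and $k\ge1$. Take the closed cells of the grid $J^{-1}\mathbb Z^d$ that lie in $\Omega$, and shrink each about its center to side $J^{-1}-J^{-2}$. Call the resulting blocks $B_1,\dots,B_m$.

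For $v\in\mathbb R^n$, let $\tilde v_b$ be the residuals from the least squares regression of $(v_i:p_i\in B_b)$ on polynomials of degree at most $k$ in each coordinate. Write $\tilde v=(\tilde v_1,\dots,\tilde v_m)$ and $\pi\tilde v=(\pi_1\tilde v_1,\dots,\pi_m\tilde v_m)$.

**Definition 2** (Block Sign-Flip test). Given any measurable statistic $T(\tilde x,r)$, reject $H_0$ when

$$2^{-m}\,\#\{\pi\in\{-1,1\}^m:\ T(\pi\tilde x,r)\ge T(\tilde x,r)\}\le\alpha .$$

This procedure is not subject to Theorem 1, because it flips groups of coordinates and discards thin strips between the blocks.

**Assumption 1.** Conditionally on a $\sigma$-field with respect to which $e$ is measurable, $x_i=X(p_i)+\epsilon_i'$. Here $X$ is Gaussian, with mean $\mu$ and covariance function $R$. The $\epsilon'_i$ are symmetric, possibly zero, and independent of each other and of $X$. For constants $t>d/2$, $\eta>0$ and $M\ge1$:

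1. $\operatorname{Var}\langle X,w\rangle\ge M^{-1}\|w\|_{H^{-t}}^2$ for every finitely supported signed measure $w$ on $\Omega$.
2. $\mu$ extends to a function with $\|\mu\|_{H^{t+\eta}}\le M$.
3. For $p\ne p'$, the derivatives of $R(p,p')$ of order at most $\lceil t+\eta\rceil$ in each argument are continuous and bounded by $M|p-p'|^{-M}$.

Condition 1 says that the covariate has finite smoothness, and Condition 3 that its roughness is local. No form of stationarity is required.

**Theorem 2.** *Under Assumption 1 there is a constant $C=C(d,t,\eta,M)$ such that the conditional law of $\tilde x$ is within total variation distance $CJ^Ck^{-\eta}$ of a law with independent symmetric blocks. Consequently, under $H_0$,*

$$\mathbb P(\text{reject})\le\alpha+CJ^Ck^{-\eta}$$

*for every $n$, every set of locations, every $f$ and $\epsilon$, and every statistic $T$. With the usual randomization at the critical value, the rejection probability is also at least $\alpha-CJ^Ck^{-\eta}$.*

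The proof is in Section S2. From now on we choose $J=J_n$ and $k=k_n$ so that

$$\log\log n\ll\log J\ll\log k\ll\log n. \tag{3}$$

The error then vanishes whatever the unknown constants are, and only $n^{o(1)}$ polynomial coefficients are removed.

**Remark 1.** One may take $T=\tilde x^\top\Lambda r$, with $\tilde x$ padded by zeros. The smoothing parameter in $\Lambda$ may be any function of $r$, such as the generalized cross-validation choice under $H_0$. The matrix $\Lambda$ may also be replaced by any numerical approximation. Neither change affects the bound.

**Remark 2.** Assumption 1 permits confounding. The covariate may be the sum of an independent Gaussian field and a component $\mu\in H^{t+\eta}$ that depends arbitrarily on $f$ and $\epsilon$. Remark 3 discusses the sharpness of this exponent.

### 4.2 An adaptive score statistic

The best statistic weights each position and frequency according to the local signal-to-noise ratio. We learn these weights in a way that commutes with the flips.

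A *filter* consists of positive integers $D,L$ and a function $\varphi(p,u)=\Delta_u^D\varphi_0(p,u)$, with $\varphi_0\in C_c^\infty(\Omega\times(-L,L)^d)$ real. Fix once and for all a sequence of filters such that, for each $D$, the functions $\varphi_0$ that occur are dense in $C_c^\infty(\Omega\times\mathbb R^d)$. We use the first $\lfloor\log n\rfloor$ filters, at the scales $h=e^{-j/\log n}$, $1\le j\le(\log n)^2$.

Suppose the patch $p+h[-L,L]^d$ lies in a block and contains $n_p$ locations. Define

$$F_p(v)=\frac{(2L)^d}{n_p}\sum_{p_i\text{ in the patch}}\varphi\Big(p,\frac{p_i-p}{h}\Big)\,v_i^{\rm res},$$

where $v^{\rm res}$ is the residual from a least squares polynomial of total degree less than $2D$ on the patch. Set $F_p=0$ if $n_p=0$. For each filter and scale define vectors $\mathbf A,\mathbf S\in\mathbb R^m$ by

$$A_b=\int F_p(\tilde x)^2\,dp,\qquad S_b=\int F_p(\tilde x)F_p(\tilde r)\,dp,$$

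integrating over the points $p$ whose patch lies in $B_b$. Finally, equip $\mathbb R^m$ with the norm

$$\|\mathbf s\|_*^2=\sum_bs_b^2+m^{1/4}\max_bs_b^2.$$

**Definition 3** (Adaptive Block Sign-Flip test). A pair of filter and scale is *admissible* if $\sum_bA_b>0$ and $\|\mathbf A\|_*\le m^{-1/3}\sum_bA_b$. Let $\hat{\mathbf s}$ be the point of smallest norm $\|\cdot\|_*$ in the convex hull of the vectors $\mathbf S/\sum_bA_b$ of the admissible pairs. Set $\hat{\mathbf s}=0$ if there are none. The adaptive test is the test of Definition 2 with $T=\sum_b\hat s_b$.

Flipping $\tilde x_b$ changes the sign of $S_b$ and leaves $A_b$ unchanged. Hence $T(\pi\tilde x,r)=\sum_b\pi_b\hat s_b$, and the convex program is solved only once.

### 4.3 Power

We use the standard symbol classes $S^j=S^j_{1,0}$, with bounds uniform in position [Stein, 1993, Chapter VI].

**Definition 4** (Regular field). Let $\nu>0$ and $t=\nu+d/2$. A centered Gaussian field on $\mathbb R^d$ is *regular*, with smoothness $\nu$ and local spectrum $a$, if its covariance operator $\mathcal C$ has the following properties.

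- It is a pseudodifferential operator with symbol in $S^{-2t}$, and $\langle\mathcal Cw,w\rangle\ge c\|w\|_{H^{-t}}^2$ for some $c>0$.
- For $|\xi|\ge1$, its symbol is $a(p,\xi)$ plus a symbol of strictly lower order, where $a$ is positive, even in $\xi$, and homogeneous of degree $-2t$ in $\xi$.

Examples are the Matérn fields, the fields $X_K$, and their smooth local rescalings and deformations; compare Harbrecht et al. [2024]. The kernel estimates in Stein [1993, Chapter VI, §4] show that a regular field satisfies Conditions 1–3 for every $\eta$. They also give

$$|\nabla_p^{\,j}R(p,p')|\le C_j|p-p'|^{2\nu-j}\qquad(j>2\nu). \tag{4}$$

**Assumption 2.** We have $x_i=X(p_i)$, where $X$ is regular with smoothness $\nu$ and local spectrum $a$. The errors are independent $\mathcal N(0,\sigma^2(p_i))$, and $X,f,\epsilon$ are independent. The function $\sigma$ and a probability density $\rho$ on $\Omega$ are continuous and positive on $\bar\Omega$. For every $\theta<1/d$,

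$$\#\{i:p_i\in Q\}=(1+o(1))\,n\int_Q\rho$$

uniformly over cubes $Q\subset\Omega$ of side at least $n^{-\theta}$.

The last condition holds almost surely when the locations are sampled independently from $\rho$.

**Theorem 3.** *Suppose that Assumption 2 and (3) hold. Let $s>0$ satisfy $\nu<s+d/2$, and let*

$$\beta=\beta_0+\tau_n\delta_n,\qquad\delta_n=n^{-\frac12+\frac{\nu}{2s+d}},\qquad\tau_n\to\tau\in(0,\infty].$$

*(a) Let $f$ be a regular field with smoothness $s$ and local spectrum $g$. Then the power of the adaptive test converges to $\Phi(\tau\sqrt{\mathcal I}-z_\alpha)$, where*

$$\mathcal I=\frac1{(2\pi)^d}\int_\Omega\int_{\mathbb R^d}\frac{a(p,\xi)}{g(p,\xi)+\sigma^2(p)/\rho(p)}\,d\xi\,dp<\infty .$$

*No sequence of tests of asymptotic level $\alpha$ in this one Gaussian model has a larger limiting power, even if it uses the true covariances of $X$, $f$ and $\epsilon$.*

*(b) If $\tau=\infty$, the power of the adaptive test tends to one, uniformly over nonrandom $f$ in any bounded subset of the Hölder space $C^s$.*

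The proof is in Section S3. The test uses none of $\nu,s,a,g,\sigma,\rho$. For example, $d=2$, $\nu=1$ and $s=2$ give $\delta_n=n^{-1/3}$.

**Remark 3.** When $t\ge d$, the exponent $t+\eta$ in Condition 2 cannot be replaced by any exponent below $t$, for any test that is consistent in the models of Theorem 3(a).

To see this, take independent stationary fields $X$ and $f$ with spectra $a_0=(1+|\xi|^2)^{-t}$ and $g_0=(1+|\xi|^2)^{-t'}$, where $t-d/2<t'<t$. Data with $\beta=\beta_0+1$ can also be read as null data with nuisance field $X+f$. Given $X+f$, the covariate has the regular spectrum $a_0g_0/(a_0+g_0)$. Its conditional mean has spectrum $a_0^2/(a_0+g_0)$, so it has local Sobolev smoothness of every order below $2t-t'-d/2$. This bound approaches $t$ as $t'\downarrow t-d/2$. A consistent test rejects with probability tending to one, also conditionally on a large fixed bound for that Sobolev norm.

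## 5 Discussion

For the Gaussian covariates considered here, sign-flip inference does not require the regularization bias to be small, nor the covariance to be estimated. What matters is the group of flips. Flipping all high-order coordinates of a basis cannot be asymptotically exact for all nonstationary planar fields. Flipping separated blocks after polynomial detrending is valid and, under the assumptions of Theorem 3(a), efficient.

Theorem 1 concerns continuous observation, and does not determine how large the excess rejection must be. Theorem 2 excludes non-Gaussian and infinitely smooth covariate fields. Theorem 3 assumes that the covariate is unconfounded and has no nugget. Finally, (3) and the dense family of filters are asymptotic prescriptions. We report no simulations, and the choice of blocks and filters in small samples remains to be studied.

---

# Supporting Information

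## S1 Proof of Theorem 1

Identify $w\in\mathcal H$ with $L_I^{-1}w\in L^2(\mathbb R^2)$. Then $\mathcal H$ is a closed subspace of $L^2$, on which the covariance form of $X_I$ is the inner product. The covariance form of each $X_K$ gives an equivalent norm. Since $L_I$ is local,

$$\chi L^2\subset\mathcal H\qquad\text{for every }\chi\in C_c^\infty(\Omega). \tag{S1}$$

Fix a scheme that is asymptotically exact for $X_I$. For a given $K$, write $X_j=\langle X_K,w_j\rangle$ and

$$V_K(c)=\frac{\operatorname{Var}(\sum_jc_jX_j)}{\sum_jc_j^2\operatorname{Var}X_j}.$$

Let $V_K^+$ and $V_K^-$ be the limits, as $j_0\to\infty$, of the supremum and infimum of $V_K(c)$ over weights supported beyond $j_0$.

**Step 1: $w_j\to0$ weakly.** Otherwise a subsequence has a nonzero weak limit. Give weight $N^{-1/2}$ to its terms numbered $N+1,\dots,2N$. Under $X_I$, the observed statistic is centered Gaussian with variance tending to infinity. The sign-flip variance has mean one, so the critical value is $O_P(1)$. The rejection probability tends to $1/2$, a contradiction.

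**Step 2: variance ratios determine the level.** Suppose $V_K^+>1+\gamma$, with $\gamma>0$. Choose weights $c^{(1)},c^{(2)},\dots$, each supported beyond the previous one, with $V_K(c^{(l)})>1+\gamma$. Normalize them so that $U_l=\sum_j(c_j^{(l)}X_j)^2$ has mean one. Then $\operatorname{Var}U_l\le2$. Since $\operatorname{Cov}(X_j^2,X_{j'}^2)=2\operatorname{Cov}(X_j,X_{j'})^2$, Step 1 allows us to arrange $\operatorname{Cov}(U_l,U_{l'})\le1/l'$ for $l<l'$.

Put $c=N^{-1/2}\sum_{l=N+1}^{2N}\pm c^{(l)}$. Averaging over the signs shows that some choice gives $V_K(c)>1+\gamma$. These weights are diffuse. Moreover, $\sum_jc_j^2X_j^2\to1$ in probability and $\mathbb E\sum_jc_j^4X_j^4\le3/N$. By the Lindeberg theorem, the critical value tends in probability to $z_\alpha$. The rejection probability therefore has lower limit at least

$$1-\Phi\big(z_\alpha/\sqrt{1+\gamma}\big)>\alpha. \tag{S2}$$

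The same construction gives an upper limit below $\alpha$ if $V_K^-<1$.

Exactness for $X_I$ thus implies $V_I^+=V_I^-=1$. Hence the map $W:\ell^2\to\mathcal H$, $Wc=\sum_jc_jw_j$, is bounded, and $W^*W-I$ is compact. Its range is closed and dense. So $W$ is Fredholm, and unitary modulo compact operators.

**Step 3: perturbations of the covariance.** Let $E$ be a real symmetric matrix field with entries in $C_c^\infty(\Omega)$. Set $N_E=-\nabla\cdot E\nabla L_I^{-1}$ and $B_E=(N_E+N_E^*)/2$. For $K=I\pm\varepsilon E$ we have $L_KL_I^{-1}=I\pm\varepsilon N_E$. The covariance form of $X_K$ is therefore given by

$$(I\pm\varepsilon N_E)^{-1}(I\pm\varepsilon N_E^*)^{-1}=I\mp2\varepsilon B_E+O(\varepsilon^2).$$

Suppose that $V_K^+\le1+\varepsilon^2$ for both signs. Let $D_E$ be the diagonal part of the matrix $W^*B_EW$. Expanding the numerator and denominator of $V_K$ gives

$$|\langle(W^*B_EW-D_E)c,c\rangle|\le C_E\varepsilon+o(1),$$

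uniformly over unit vectors $c$ supported beyond $j_0\to\infty$. An operator differs from its compression to these coordinates by an operator of finite rank. Thus, in the norm modulo compact operators,

$$\|W^*B_EW-D_E\|_{\rm ess}\le C_E\varepsilon, \tag{S3}$$

where $C_E$ does not depend on the scheme.

Write $\xi=|\xi|(\cos\vartheta,\sin\vartheta)$. Modulo compact operators, $B_E$ is the singular integral operator with symbol $\xi^\top E(p)\xi/|\xi|^2$. These symbols include $\chi(p)$, $\chi(p)\cos2\vartheta$ and $\chi(p)\sin2\vartheta$, for every real $\chi\in C_c^\infty(\Omega)$.

**Step 4: an operator of nonzero index.** The rank-one orthogonal projections of $\mathbb C^2$ form a two-sphere. Let $P(p)$ be a smooth map of degree one into this sphere, equal to a constant $P_\infty$ outside a closed disc in $\Omega$. Then $\int\operatorname{tr}(P\,dP\wedge dP)=\pm2\pi i$. Define

$$\Theta=\Theta_1\Theta_2,\qquad\Theta_1=e^{2i\vartheta}P+I-P,\qquad\Theta_2=e^{-2i\vartheta}P_\infty+I-P_\infty .$$

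The matrix $\Theta$ is unitary. Also, $\Theta-I$ is a combination of $1$, $\cos2\vartheta$ and $\sin2\vartheta$ with coefficients supported in the disc. So there are finitely many fields $E_l$ and constant complex $2\times2$ matrices $M_l$ such that

$$\mathcal F=I+\sum_lM_l\otimes B_{E_l}$$

has principal symbol $\Theta$.

Take a real $\chi\in C_c^\infty(\Omega)$ equal to one on the disc. Modulo compact operators, $\mathcal F$ equals $I+\chi(\mathcal F-I)\chi$. This operator is the identity outside a compact set, so it can be placed on a flat torus $\mathbb T^2$ without changing its index. On $\mathbb T^2$, the theorem of Atiyah and Singer [1968] states that an elliptic system with symbol $\Theta$ is Fredholm, with index

$$\pm\frac1{24\pi^2}\int_{\mathbb T^2\times S^1}\operatorname{tr}(\Theta^{-1}d\Theta)^3 .$$

This integral is additive under products of symbols. It vanishes for $\Theta_2$, which does not depend on $p$. Using $P(dP)P=0$, and writing $\phi=2\vartheta\in[0,4\pi]$, we find

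$$\operatorname{tr}(\Theta_1^{-1}d\Theta_1)^3=3i\,(2\cos\phi-2)\,d\phi\wedge\operatorname{tr}(P\,dP\wedge dP).$$

The integral is $\pm48\pi^2$, so $\operatorname{ind}\mathcal F=\pm2$.

By (S1), $I+\chi(\mathcal F-I)\chi$ preserves $\mathbb C^2\otimes\mathcal H$ and is the identity on its orthogonal complement. Hence $W^*\mathcal FW$, with $W$ acting componentwise, also has index $\pm2$. Its inverse modulo compact operators has norm at most that of the corresponding inverse of $\mathcal F$.

**Step 5: conclusion.** Let $\mathcal K=\{I\pm\varepsilon E_l\}$, and suppose that $V_K^+\le1+\varepsilon^2$ for every $K\in\mathcal K$. By (S3), $W^*\mathcal FW$ is within essential distance $C\varepsilon$ of

$$I+\sum_lM_l\otimes D_{E_l}.$$

For a small $\varepsilon$ that does not depend on the scheme, the latter operator is therefore Fredholm of index $\pm2$. But it is a direct sum of $2\times2$ matrices, so its kernel and cokernel have the same dimension. This contradiction shows that $V_K^+>1+\varepsilon^2$ for some $K\in\mathcal K$. Now apply (S2) with $\gamma=\varepsilon^2$. $\square$

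## S2 Proof of Theorem 2

We work conditionally, so that $e$ is fixed. The constant $C$ may change from line to line.

For $v\in H^{t+\eta}$ there is a polynomial $P$, of degree at most $k$ in each coordinate, such that

$$\|v-P\|_{H^t(B_b)}\le CJ^Ck^{-\eta}\|v\|_{H^{t+\eta}}, \tag{S4}$$

where the left side is the restriction norm. This follows by the argument of Babuška and Suri [1987]. Rescale $B_b$ to $[-1/2,1/2]^d$, cut $v$ off inside $(-1,1)^d$, substitute $\cos\theta_j$ for the $j$th coordinate, and truncate the cosine series. The rescaling costs a power of $J$.

Let $\mathcal W_b$ be the space of signed measures on the locations in $B_b$ that annihilate these polynomials. The residual vector $\tilde X_b$ is a linear function of the variables $\langle X,w\rangle$, $w\in\mathcal W_b$. For such $w$ we have $\langle w,v\rangle=\langle w,v-P\rangle$. Duality, (S4) and Condition 1 give

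$$\|w\|_{H^{-t-\eta}}\le\theta\,(\operatorname{Var}\langle X,w\rangle)^{1/2},\qquad\theta=CJ^Ck^{-\eta}. \tag{S5}$$

Choose a basis of each $\mathcal W_b$ that is orthonormal for the covariance of $X$. Collect the corresponding variables in a vector with law $\mathcal N(\bar\mu,\Sigma)$. The diagonal blocks of $\Sigma$ are identity matrices. By (S5) and Condition 2, $|\bar\mu|^2\le m\theta^2M^2$.

Take smooth cutoffs $\zeta_b$, equal to one on $B_b$ and supported within distance $J^{-2}/4$ of it, with derivatives bounded by powers of $J$. Their supports lie in $\Omega$ and are at least $J^{-2}/2$ apart. By Condition 3, for $b\ne b'$,

$$\|\zeta_b(p)R(p,p')\zeta_{b'}(p')\|_{H^{t+\eta}\otimes H^{t+\eta}}\le CJ^C .$$

This is the Hilbert–Schmidt norm of the kernel as an operator from $H^{-t-\eta}$ to $H^{t+\eta}$. By (S5), the block $\Sigma_{bb'}$ is obtained by composing this operator with two maps of norm at most $\theta$. Hence

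$$\|\Sigma-I\|_{\rm HS}\le CmJ^C\theta^2.$$

When $\|\Sigma-I\|_{\rm HS}\le1/2$, the Kullback–Leibler divergence of $\mathcal N(\bar\mu,\Sigma)$ from $\mathcal N(0,I)$ is at most $|\bar\mu|^2+\|\Sigma-I\|^2_{\rm HS}$. Since $m\le J^d$, Pinsker's inequality bounds the total variation distance by $CJ^Ck^{-\eta}$. In the remaining case this bound is trivial, after enlarging $C$.

Thus $\tilde X$ is within this distance of the law with independent centered Gaussian blocks and the same block covariances. Adding $\tilde\epsilon'$ does not increase the distance, and it keeps the blocks of the comparison law independent and symmetric.

Under $H_0$, $r=e$ is fixed. The test rejects at no more than a fraction $\alpha$ of the flips of any given $\tilde x$, and at exactly that fraction if randomized. Its level under the comparison law is therefore at most $\alpha$, respectively exactly $\alpha$. The total variation bound completes the proof. $\square$

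## S3 Proof of Theorem 3

Put $t=\nu+d/2$, $t'=s+d/2$ and $G=g+\sigma^2/\rho$. Write $\iint$ for $(2\pi)^{-d}\int_\Omega\int_{\mathbb R^d}\cdots\,d\xi\,dp$. The integrand of $\mathcal I=\iint a/G$ is $O(|\xi|^{2s-2\nu})$ near zero and $O(|\xi|^{-2\nu-d})$ at infinity. Hence $\mathcal I<\infty$.

Throughout, $h$ is an available scale with $nh^{2s+d}\to1$, so that

$$\delta_n^{-2}\sim nh^{2\nu}\sim h^{2\nu-2s-d}.$$

Lemma 1 shows that the adaptive test does as well as its best filter. Lemmas 2 and 3 find a nearly efficient filter. Lemma 4 bounds the information available to the oracle.

**Lemma 1.** *Let $\mathbf a^l,\mathbf z^l\in\mathbb R^m$, $l\le N$, be nonrandom, with $\sum_ba^l_b=1$, $\|\mathbf a^l\|_*\le m^{-1/3}$ and $\min_l\|\mathbf z^l\|_*\le v$. Let $\pi$ be a vector of independent random signs. Let $\hat{\mathbf s}$ minimize $\|\cdot\|_*$ over the convex hull of the vectors $\delta\mathbf a^l+\pi\mathbf z^l$. Suppose that $m\to\infty$, $Nm^{-1/3}\to0$ and $\delta/v\to c\in(0,\infty]$. Then the sign-flip test based on $\sum_b\hat s_b$ rejects with probability at least $\Phi(c-z_\alpha)-o(1)$.*

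*Proof.* Rescale so that $\delta=1$, and put $\kappa=m^{-1/3}$. Write $\hat{\mathbf s}=\hat{\mathbf a}+\pi\hat{\mathbf z}$, using the same convex weights in both terms. Let $\mathbf z^\circ$ minimize $\|\cdot\|_*$ over the convex hull of the $\mathbf z^l$. It does not depend on $\pi$.

The triangle inequality gives $\|\hat{\mathbf z}\|_*\le\|\mathbf z^\circ\|_*+2\kappa$. The function $\|\cdot\|_*^2$ is the squared Euclidean norm plus a convex function, so

$$|\hat{\mathbf z}-\mathbf z^\circ|^2\le\|\hat{\mathbf z}\|_*^2-\|\mathbf z^\circ\|_*^2\le4\kappa(v+\kappa).$$

The difference $\hat{\mathbf z}-\mathbf z^\circ$ lies in a fixed space of dimension at most $N$. The projection of $\pi$ onto that space has mean squared length at most $N$. Therefore

$$\sum_b\hat s_b=1+\sum_b\pi_bz^\circ_b+O_P(\sqrt{N\kappa}).$$

Pass to a subsequence along which $|\mathbf z^\circ|\to\omega\le1/c$. Since $\max_b|z_b^\circ|\le m^{-1/8}v\to0$, the statistic converges in law to $\mathcal N(1,\omega^2)$. Also $|\hat{\mathbf s}-\pi\mathbf z^\circ|\to0$, so the critical value tends to $\omega z_\alpha$. The rejection probability has lower limit at least $\Phi(1/\omega-z_\alpha)$, interpreted as one if $\omega=0$. $\square$

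For a real distribution $w$, put $|w|_t^2=\int|\hat w(\xi)|^2|\xi|^{-2t}d\xi$. Let $w_{p,h}$ be the image of $w$ under $u\mapsto p+hu$.

**Lemma 2.** *For a regular field $X$, we have $\operatorname{Var}\langle X,w_{p,h}\rangle\le Ch^{2\nu}|w|_t^2$. If $p_n\to p$, $h\to0$ and $w_n\to w$ in $|\cdot|_t$, then*

$$h^{-2\nu}\operatorname{Var}\langle X,(w_n)_{p_n,h}\rangle\to(2\pi)^{-d}\int a(p,\xi)|\hat w(\xi)|^2d\xi .$$

*Covariances converge in the same way.*

*Proof.* The covariance operator maps $H^{-t}$ boundedly to $H^t$, and $\|w_{p,h}\|^2_{H^{-t}}\le Ch^{2\nu}|w|_t^2$. This gives the bound. By density, it suffices to prove the limit for a fixed $w$ with $\hat w\in C_c^\infty(\mathbb R^d\setminus0)$. If $c$ is the full symbol of the covariance, the rescaled variance is

$$(2\pi)^{-d}\int\!\!\int w(u)e^{iu\cdot\xi}\,h^{-2t}c(p_n+hu,\xi/h)\,\hat w(\xi)\,d\xi\,du .$$

Dominated convergence gives the limit, and polarization gives the statement for covariances. $\square$

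The adaptive test depends only on $(\tilde x,\tilde e)$. By the proof of Theorem 2, its power changes by $o(1)$ if the blocks $\tilde x_b$ are made independent with the same marginal laws. Call this the *decoupled law*. We have

$$\mathbf S=(\beta-\beta_0)\mathbf A+\mathbf Z,\qquad Z_b=\int F_p(\tilde x)F_p(\tilde e)\,dp.$$

**Lemma 3.** *There is $D_0=D_0(\nu,s,d)$ such that the following holds under the decoupled law, for each fixed nonzero filter with $D\ge D_0$, at scale $h$. The pair is admissible with probability tending to one. In case (a),*

$$\frac{\|\mathbf Z\|_*}{\delta_n\sum_bA_b}\xrightarrow{P}\mathcal I(\varphi)^{-1/2},\qquad\mathcal I(\varphi)=\frac{\big(\iint a|\hat\varphi|^2\big)^2}{\iint aG|\hat\varphi|^4},$$

*where the Fourier transform is taken in $u$. The supremum of $\mathcal I(\varphi)$ over the filters of our sequence with $D\ge D_0$ is $\mathcal I$. In case (b), the ratio on the left is $O_P(1)$, uniformly in $f$.*

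*Proof.* We first treat case (a).

*Local covariances.* In the coordinates $u=(p_i-p)/h$, the functional $F_p$ is a signed measure on $[-L,L]^d$. Its weights are $(2L)^d/n_p$ times the residuals of $\varphi(p,\cdot)$ from a polynomial fit.

By Assumption 2, $n_p\sim n\rho(p)(2Lh)^d$ and the rescaled locations become uniformly distributed. The fitted polynomial tends to zero, because $\varphi(p,\cdot)$ has vanishing moments of order below $2D$. These measures therefore have bounded variation and converge weakly to $\varphi(p,u)\,du$. They annihilate the polynomials exactly, so their Fourier transforms are bounded by $C\min(1,|\xi|^{2D})$. For large $D$, they converge in both $|\cdot|_t$ and $|\cdot|_{t'}$.

Let $\Gamma_x(p,p')=\operatorname{Cov}(F_p(x),F_{p'}(x))$, and define $\Gamma_e$ likewise. For each fixed $v\in\mathbb R^d$, uniformly over the points $p$ at which both functionals are defined,

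$$\begin{aligned}h^{-2\nu}\Gamma_x(p,p+hv)&=(2\pi)^{-d}\int a|\hat\varphi|^2e^{iv\cdot\xi}d\xi+o(1),\\ h^{-2s}\Gamma_e(p,p+hv)&=(2\pi)^{-d}\int G|\hat\varphi|^2e^{iv\cdot\xi}d\xi+o(1).\end{aligned} \tag{S6}$$

The contributions of $X$ and $f$ follow from Lemma 2. The contribution of the errors to $\Gamma_e$ is

$$\frac{\sigma^2(p)}{nh^d\rho(p)}\Big(\int\varphi(p,u)\varphi(p,u-v)\,du+o(1)\Big),$$

and $1/(nh^d)\sim h^{2s}$.

For separated patches, expand the covariance to order $2D$ in one argument and use (4), for both $X$ and $f$. For nearby patches use the variance bounds. For large $D$ we obtain

$$h^{-2\nu}|\Gamma_x(p,p+hv)|+h^{-2s}|\Gamma_e(p,p+hv)|\le C(1+|v|)^{-d-1}. \tag{S7}$$

*The block polynomials are negligible.* Let $P_b$ be the polynomial fitted to $x$ on $B_b$. Its values at the locations in $B_b$ are bounded by the Euclidean norm $|x|$. Every point of $B_b$ is within $Ch$ of such a location. By Markov's inequality for polynomials, differentiation multiplies the supremum norm on $B_b$ by at most $CJk^2$. Since $Jk^2h\to0$, it follows that

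$$\sup_{B_b}|P_b|\le2|x|,\qquad|F_p(P_b)|\le C(Jk^2h)^{2D}|x|.$$

Now $\mathbb E|x|^2=O(n)$ and $Jk^2=n^{o(1)}$. For large $D$, the root mean square of $F_p(P_b)$ is thus $O(h^{\nu+s+d+1})$. The same holds for $e$. Since only $|v|\le1/h$ occurs, (S6) and (S7) remain true for $\tilde x$ and $\tilde e$. From now on, $\Gamma_x$ and $\Gamma_e$ refer to these residuals.

*The vector $\mathbf A$.* For fixed $v$, the set of $p$ for which the patches at $p$ and $p+hv$ lie in the same block has measure tending to $|\Omega|$. By (S6) and (S7),

$$\mathbb E\sum_bA_b\sim h^{2\nu}\iint a|\hat\varphi|^2,\qquad\operatorname{Var}\sum_bA_b=O(h^{4\nu+d}),\qquad\mathbb EA_b^2=O(h^{4\nu}m^{-2}).$$

Thus $\|\mathbf A\|_*/\sum_bA_b=O_P(m^{-3/8})$, which gives admissibility.

*The vector $\mathbf Z$.* Given $e$, the $Z_b$ are independent centered Gaussian variables, with variances

$$v_b=\int\!\!\int\Gamma_x(p,p')F_p(\tilde e)F_{p'}(\tilde e)\,dp\,dp',$$

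where both patches lie in $B_b$. Put $\lambda=h^{2\nu+2s+d}$. Dominated convergence and Plancherel's identity give

$$\mathbb E\sum_bv_b\sim\lambda\iint aG|\hat\varphi|^4 .$$

The sum is a nonnegative Gaussian quadratic form. By (S7) and Schur's test, its largest eigenvalue is at most $Ch^{2\nu+d}h^{2s+d}=o(\lambda)$. Its variance, which is at most twice this eigenvalue times its mean, is therefore $o(\lambda^2)$.

Minkowski's inequality and (S7) give $(\mathbb Ev_b^2)^{1/2}\le C\lambda/m$. Hence $\mathbb E\sum_bZ_b^4=O(\lambda^2/m)$, and

$$\sum_bZ_b^2=\sum_bv_b+o_P(\lambda),\qquad m^{1/4}\max_bZ_b^2=O_P(\lambda m^{-1/4}).$$

This proves the stated limit.

*Choice of filter.* In $L^2(aG)$ we have $\mathcal I=\|1/G\|^2$ and

$$\mathcal I(\varphi)=\frac{\langle|\hat\varphi|^2,1/G\rangle^2}{\||\hat\varphi|^2\|^2}\le\mathcal I.$$

Choose a real $q\in C_c^\infty(\Omega\times(\mathbb R^d\setminus0))$, even in $\xi$, with $q^2$ close to $1/G$ in this space. The inverse Fourier transform of $(-|\xi|^2)^{-D}q$ is real and Schwartz in $u$. Approximate it first by a compactly supported function, and then by a function $\varphi_0$ from our sequence. Both integrals in $\mathcal I(\varphi)$ converge under these approximations, because $|\xi|^{4D}a$ and $|\xi|^{8D}aG$ are polynomially bounded for large $D$. So the supremum is $\mathcal I$.

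*Case (b).* Taylor's theorem gives $|F_p(f)|\le Ch^s$. With the bounds above for the errors and the block polynomials, this yields $\mathbb EF_p(\tilde e)^4\le Ch^{4s}$. Hence $(\mathbb Ev_b^2)^{1/2}\le C\lambda/m$ still holds, and $\|\mathbf Z\|_*^2=O_P(\lambda)$, uniformly in $f$. $\square$

**Lemma 4.** *In case (a), let $\mathcal I_n=x^\top\operatorname{Cov}(e)^{-1}x$. Under the original law,*

$$\limsup\delta_n^2\,\mathbb E\mathcal I_n\le\mathcal I,\qquad\operatorname{Var}(\delta_n^2\mathcal I_n)\to0 .$$

*Proof.* The covariance operator $\mathcal C_f:H^{-t'}\to H^{t'}$ is an isomorphism. For $v\in\mathbb R^n$ and $u\in H^{t'}$,

$$v^\top\operatorname{Cov}(e)^{-1}v\le\sum_i\frac{(v_i-u(p_i))^2}{\sigma^2(p_i)}+\langle\mathcal C_f^{-1}u,u\rangle. \tag{S8}$$

To see this, write the left side as $\sup_w\{2w^\top v-\operatorname{Var}(w^\top e)\}$, split $v_i$ into $v_i-u(p_i)$ and $u(p_i)$, and maximize the two parts separately.

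Take a real $q\in C_c^\infty(\Omega\times(\mathbb R^d\setminus0))$, even in $\xi$. Take an even $\chi\in C_c^\infty(\mathbb R^d)$, with $0\le\chi\le1$ and $\chi=1$ near zero, and put $\chi_\gamma=\chi(\cdot/\gamma)$. Let $\zeta\in C_c^\infty(\mathbb R^d)$ equal one on $\bar\Omega$. Writing $\operatorname{Op}$ for the operator with a given symbol, apply (S8) with $v=x$ and $u=u_0+u_1$, where

$$u_0=\zeta\operatorname{Op}(\chi_\gamma(h\xi))X,\qquad u_1=\operatorname{Op}(q(p,h\xi))X .$$

By Lemma 2 and the convergence of the design to $\rho$, the sum in (S8) has expectation

$$\delta_n^{-2}\Big(\iint\frac{\rho}{\sigma^2}\,a\,(1-\chi_\gamma-q)^2+o(1)\Big). \tag{S9}$$

The covariance of $X$ is bounded by a multiple of $(1-\Delta)^{-t}$. Since $2s-2\nu+d>0$, for large $n$,

$$\mathbb E\|u_0\|_{H^{t'}}^2\le C\int(1+|\xi|)^{2s-2\nu}\chi_\gamma(h\xi)^2\,d\xi\le C\gamma^{2s-2\nu+d}\delta_n^{-2}. \tag{S10}$$

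To treat $u_1$, let $\mathcal P$ be a pseudodifferential operator of order $2\ell$. Suppose that, for $|\xi|\ge1$, its symbol is an even homogeneous function $b$ plus a symbol of order $2\ell-\eta$, where $0<\eta\le1$. For every real $j$, the symbols $h^{-j}q(p,h\xi)$ are bounded in $S^j$. By the composition theorem [Stein, 1993, Chapter VI, §3], the symbol of $\mathcal P\operatorname{Op}(q(p,h\xi))$ is $b(p,\xi)q(p,h\xi)$ plus a remainder bounded by

$$C_jh^j(1+|\xi|)^{j+2\ell-\eta}\qquad\text{for every }j .$$

Use a large positive $j$ for $|\xi|\le1/h$ and a large negative $j$ elsewhere. The contribution of the remainder to $\mathcal Pu_1(p)$ then has variance $O(h^{2\nu-4\ell+2\eta})$. Applying Lemma 2 to the main term and integrating over the support of $u_1$ gives

$$\mathbb E\langle\mathcal Pu_1,u_1\rangle=h^{2\nu-2\ell}\Big(\iint abq^2+o(1)\Big). \tag{S11}$$

In particular, $\mathbb E\|u_1\|_{H^\ell}^2=O(h^{2\nu-2\ell})$.

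Now let $\mathcal P$ have symbol $1/g$ for $|\xi|\ge1$. Then $I-\mathcal C_f\mathcal P$ has order $-\eta$ for some $\eta>0$, so

$$|\langle(\mathcal C_f^{-1}-\mathcal P)u_1,u_1\rangle|\le C\|u_1\|_{H^{t'-\eta}}\|u_1\|_{H^{t'}} .$$

Together with (S11), this gives

$$\delta_n^2\,\mathbb E\langle\mathcal C_f^{-1}u_1,u_1\rangle\to\iint aq^2/g. \tag{S12}$$

Combining (S8)–(S10) and (S12),

$$\limsup\delta_n^2\,\mathbb E\mathcal I_n\le\iint\frac{\rho}{\sigma^2}a(1-\chi_\gamma-q)^2+\Big[\Big(\iint\frac{aq^2}g\Big)^{1/2}+C\gamma^{s-\nu+d/2}\Big]^2 .$$

Let $q$ tend to $(1-\chi_\gamma)g/G$ in $L^2(a+a/g)$. The sum of the two integrals tends to $\iint a(1-\chi_\gamma)^2/G\le\mathcal I$. Letting $\gamma\to0$ proves the first claim.

For the second, note that $\mathcal I_n$ is a nonnegative Gaussian quadratic form. Its largest eigenvalue is at most the supremum of the left side of (S8), taken over the values at the locations of functions in a fixed ball of $H^t$. Split such a function at frequency $1/(\gamma h)$, and take $u$ to be its low-frequency part. The high-frequency part has squared supremum norm at most $C(\gamma h)^{2\nu}$. The eigenvalue is therefore at most

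$$Cn(\gamma h)^{2\nu}+C\max\{1,(\gamma h)^{2\nu-2s}\}\le(C\gamma^{2\nu}+o(1))\,\delta_n^{-2}.$$

Since $\gamma$ is arbitrary, it is $o(\delta_n^{-2})$. The variance is at most twice this eigenvalue times the mean. $\square$

**Conclusion of the proof.** Under the decoupled law, write $\tilde x=\pi\tilde x'$, where $\tilde x'$ has the same law and $\pi$ is an independent vector of random signs. Given $(\tilde x',e)$, the set of admissible pairs is fixed, and their normalized scores have the form in Lemma 1 with $\delta=\tau_n\delta_n$. There are $N\le(\log n)^3$ pairs, and $m\sim|\Omega|J^d$. By (3), $Nm^{-1/3}\to0$. Lemma 1 holds along every sequence of configurations, so its bound is uniform and can be applied conditionally.

In case (a), fix $\mathcal I'<\mathcal I$. By Lemma 3, with probability tending to one, some admissible pair satisfies the hypothesis of Lemma 1 with $v=\delta_n/\sqrt{\mathcal I'}$. Letting $\mathcal I'\uparrow\mathcal I$ gives

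$$\liminf\mathbb P(\text{reject})\ge\Phi(\tau\sqrt{\mathcal I}-z_\alpha).$$

For the upper bound we may assume $\tau<\infty$. Under $H_0$ and given $x$, the log-likelihood ratio of $\beta$ against $\beta_0$ is normal, with variance $\tau_n^2\delta_n^2\mathcal I_n$ and mean equal to minus half of it. By Lemma 4, every subsequence has a further subsequence along which this variance converges in probability to a constant at most $\tau^2\mathcal I$. The Neyman–Pearson lemma then bounds the limiting power of every test of asymptotic level $\alpha$ by $\Phi(\tau\sqrt{\mathcal I}-z_\alpha)$. By Theorem 2, the adaptive test is such a test. This proves (a).

In case (b), Lemma 3 allows us to apply Lemma 1 with $v=\sqrt{\tau_n}\,\delta_n$, uniformly in $f$. Then $\delta/v\to\infty$, and the power tends to one. $\square$
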